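# Attaining the Channel Dispersion by Successive Cancellation List Decoding with Lists of Size $2^{o(\sqrt N)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the list size $L$ that successive cancellation list (SCL) decoding needs in order to reach the second-order limit of channel coding. The channel $W$ is any binary memoryless symmetric channel with positive dispersion. For Arıkan's transform, we optimize over all codes, linear or not. At a fixed error probability $\epsilon$ and block length $N$, the normal approximation is attained up to $o(\sqrt N)$ bits if and only if $\log L/\sqrt N\to\infty$. When $\epsilon\to0$ with $\ln(1/\epsilon)=o(N/\log^2N)$, we find the exact trade-off between $\log L$ and the back-off from capacity. The optimal back-off is attained precisely when $\log L$ is asymptotically at least a fixed fraction $\kappa(W)>0$ of it.

We then show that this square-root law is not a limit of list decoding. There are channel-dependent transforms and linear codes that attain the normal approximation with $\log L=o(\sqrt N)$, and their decoders use $2^{o(\sqrt N)}$ arithmetic operations. The transforms are built from very large blocks, so this result is asymptotic.

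## I. Introduction

Polar codes achieve the capacity of binary memoryless symmetric (BMS) channels under successive cancellation (SC) decoding [1]. With SCL decoding [2] and dynamic frozen bits [3], [4], they also come close to the finite-length bounds in simulations at short lengths [5], [6]. The usual benchmark is the normal approximation [7]. On a channel with capacity $C$ and dispersion $V>0$, the best code of length $N$ and error probability $\epsilon$ carries

$$NC-\sqrt{NV}\,Q^{-1}(\epsilon)+o(\sqrt N)\tag{1}$$

bits. In the moderate deviations regime, where $\epsilon\to0$ subexponentially, the optimal back-off from $NC$ is asymptotically $\sqrt{2NV\ln(1/\epsilon)}$ [8].

Coşkun and Pfister [6] asked how large a list is needed to approach maximum-likelihood performance. They related its logarithm to a conditional entropy, and noted that this mean does not describe the rare events that cause errors. They also asked for a design algorithm, and for code sequences that remain competitive with smaller lists. Later work refines the design criteria [9], [10] and predicts the performance of given codes [11]. On the asymptotic side, fixed lists do not change the scaling exponent under maximum a posteriori decoding [12], and Reed–Muller codes need exponential lists [13]. Large kernels give polynomial-time decoders with back-off $N^{1/2+\alpha}$ for every $\alpha>0$ [14], [15], which falls short of (1).

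We first characterize the largest code that SCL decoding can support, for any invertible binary transform and up to logarithmic terms (Theorem 1). The answer depends only on the fluctuations of one random process, which we call the information path. For Arıkan's transform, this yields necessary and sufficient list sizes, with an exact constant in the moderate deviations regime (Theorem 2). These lower bounds cover all codes, provided that paths are pruned by the usual SC likelihoods.

Our main result is Theorem 3: on every BMS channel with $V>0$, a suitable transform attains (1) with $\log L=o(\sqrt N)$. To our knowledge, no decoder of complexity $2^{o(\sqrt N)}$ was known to attain (1) on a BMS channel other than the binary erasure channel (BEC). The result may be surprising, because the information in the first half of the input typically fluctuates by order $\sqrt N$. We arrange that this fluctuation is almost a fixed multiple of the total fluctuation. The back-off in (1) then covers it, and the list has little left to absorb.

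Several ingredients have precedents. Our converse combines the subtree counting of Jacobs and Berlekamp [16] with the information-spectrum method [17]. Arıkan [18] studied the variances and covariance that appear in Theorem 2 for one polarization step. Our transform is a generalized concatenation in the sense of [19]. Its use of many rare events to reduce a variance is inspired by noise sensitivity and superconcentration [20], [21].

Section II fixes the model, and Section III gives the non-asymptotic bounds. Section IV treats Arıkan's transform, Section V constructs the new transforms, and Section VI concludes.

## II. Background

We write $u_1^m=(u_1,\dots,u_m)$, $(x)_+=\max\{x,0\}$ and $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. Logarithms are binary unless written $\ln$. The Gaussian tail function is $Q$, and $c$ denotes absolute constants that may change between occurrences.

Let $W$ be a BMS channel with uniform input $X$ and output $Y$. The information $\imath=-\log P(X|Y)$ has mean $1-C$ and variance $V$. **We assume $V>0$ throughout.**

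### A. Transforms and List Decoding

A *transform* is an invertible binary $N\times N$ matrix $\boldsymbol G$, and the input $u$ is transmitted as $u\boldsymbol G$. A *code* is any set of $M$ inputs, used with equal probability. As in [6], the *myopic likelihood* of $v\in\{0,1\}^m$ is

$$\Lambda_m(v)=\Pr(U_1^m=v\mid Y_1^N),$$

computed as if $U_1^N$ were uniform on $\{0,1\}^N$.

At stage $m$, the SCL decoder extends its paths in all ways that give prefixes of words in the code. It keeps the $L$ extensions with the largest $\Lambda_m$, breaking ties by a fixed rule. At stage $N$ it outputs the best path. We therefore put $L_m=L$ for $m<N$ and $L_N=1$. Let $M^*(L,\epsilon)$ be the size of the largest code with average error probability at most $\epsilon$ for the given transform.

### B. The Information Path

For uniform $U_1^N$, define

$$S_m=-\log\Lambda_m(U_1^m),\qquad \bar S_m=S_m-\mathbb ES_m .$$

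The sequence $S_m$ is nondecreasing and $S_0=0$. Its endpoint $S_N$ is a sum of $N$ independent copies of $\imath$, whatever the transform. For $a<b$, the vector $U_{a+1}^b$ takes at most $2^{b-a}$ values, so

$$\mathbb E\,2^{S_b-S_a}\le 2^{b-a}.\tag{2}$$

By channel symmetry, changing the transmitted input from $0$ to $u$ changes the functions $\Lambda_m(v)$, jointly in distribution, to $\Lambda_m(v+u_1^m)$. This has two consequences.

- **(S1)** The law of $(S_0,\dots,S_N)$ given the input $u$ does not depend on $u$.
- **(S2)** The law of the vector $\Lambda_b$ given the input $u$ depends only on $u_1^b$. Its density with respect to the law under a uniform input is $2^b\Lambda_b(u_1^b)$.

### C. Dynamic Frozen Bits

A linear code is specified by an information set $\mathcal A$ and by expressing each remaining, frozen, input as a linear combination of earlier information bits. As in [6], we draw the coefficients independently and uniformly. Let $f(a,b)$ be the number of frozen indices in $(a,b]$. A string of length $b$ whose first one is at position $a+1\in\mathcal A$ is then a code prefix with probability $2^{-f(a,b)}$.

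### D. Sums of Independent Variables

We use two standard facts about a centered sum of $n$ independent and identically distributed (i.i.d.) variables.

*Bernstein's inequality.* If the uncentered terms satisfy $Z\ge0$ and $\mathbb E2^Z\le2$, then the sum exceeds $c(\sqrt{nx}+x)$ in absolute value with probability at most $2e^{-x}$.

*Moderate deviations* [22, Thm. 3.7.1]. Suppose that the terms have a fixed law with variance $s^2$ and a moment generating function that is finite near zero. If $\epsilon\to0$ and $\ln(1/\epsilon)=o(n)$, then the upper $\epsilon$-quantile of the sum is $(s+o(1))\sqrt{2n\ln(1/\epsilon)}$. By the Chernoff bound and Doob's inequality, the same upper bound holds for the largest absolute partial sum.

## III. Analysis of the List Decoder

### A. The Largest Code for a Given List Size

For $\ell\ge0$, put $\ell_b=\ell$ if $b<N$ and $\ell_N=0$.

**Definition 1.** A real sequence $g_0,\dots,g_N$ is *$(\ell,\epsilon)$-admissible* if, with probability at least $1-\epsilon$,

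$$\bar S_b-\bar S_a\le g_b-g_a+\ell_b\qquad\text{for all }0\le a<b\le N.\tag{3}$$

Let $B(\ell,\epsilon)$ be the infimum of $g_N-g_0$ over all such sequences.

The increments of $g$ represent redundancy in excess of the mean information. The list absorbs up to $\ell$ further bits, except at the last stage.

**Theorem 1.** *Fix any transform. Let $0<\eta<\min\{\epsilon,1-\epsilon\}$ and $t=\log(2N^2/\eta)$. Then*

$$\log M^*(L,\epsilon)\le NC-B(\log L+t,\ \epsilon+\eta)+t.\tag{4}$$

*If $\log L\ge2t+1$, some linear code with dynamic frozen bits has SCL error probability at most $\epsilon$ and dimension*

$$K\ge NC-B(\log L-2t-1,\ \epsilon-\eta)-2t-3.\tag{5}$$

*Proof of (4).* Consider a code of size $M$ with error probability at most $\epsilon$. Let $\pi(v)$ be the fraction of its words that have prefix $v$. Put $r_m(u)=m+\log\pi(u_1^m)$, so that $r_0=0$ and $r_N=N-\log M$. Let $E_{a,b}$ be the event that the transmitted word $u$ satisfies

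$$S_b-S_a>r_b(u)-r_a(u)+\log L_b+t.$$

With $v=u_1^b$, this inequality reads

$$2^b\pi(v)\Lambda_b(v)<\frac{2^{-t}}{L_b}\,2^a\pi(v_1^a)\Lambda_a(v_1^a).\tag{6}$$

The list at stage $b$ is a function of $\Lambda_b$, since the earlier likelihoods are its marginals. By (S2), the probability that $E_{a,b}$ occurs and $u_1^b$ is on the list equals

$$\mathbb E\sum_{v\text{ on the list, satisfying (6)}}2^b\pi(v)\Lambda_b(v)\ \le\ 2^{-t}\,\mathbb E\sum_{w\in\{0,1\}^a}2^a\pi(w)\Lambda_a(w)=2^{-t}.$$

Both expectations are under a uniform input, and the inequality holds because the list has at most $L_b$ members. Hence the union of the events $E_{a,b}$ has probability at most $\epsilon+N^22^{-t}\le\epsilon+\eta$.

Fix a word $u$ for which this bound holds conditionally. Set $g_m=r_m(u)-\mathbb ES_m$, and add $t$ to $g_N$. By (S1), this sequence is $(\log L+t,\epsilon+\eta)$-admissible. Its total increment is $NC-\log M+t$. ∎

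*Proof of (5).* Let $\ell=\log L-2t-1$. Take an $(\ell,\epsilon-\eta)$-admissible sequence whose total increment is within one of the infimum, and put $r_m=g_m-g_0+\mathbb ES_m$. By (2), there is an event $\mathcal G$ of probability at least $1-\epsilon+\eta/2$ on which, for all $a<b$,

$$S_b-S_a\le r_b-r_a+\ell_b\qquad\text{and}\qquad S_b-S_a\le b-a+t.\tag{7}$$

In particular, $r_N\ge0$. We turn $r$ into a frozen set in three steps. All inequalities involving $S$ are on $\mathcal G$.

First, let $r'_m=(\min_{j\ge m}r_j)_+$. This sequence is nondecreasing, with $r'_0=0$ and $r'_N=r_N$. For $a<b$, there are $j\ge b$ and $a'\in\{0,a\}$ such that $r'_b\ge r_j$ and $r'_a\le r_{a'}$. Therefore

$$r'_b-r'_a\ge S_j-S_{a'}-\ell_j\ge S_b-S_a-\ell_b .$$

Second, let $r''_m=\max_{j\ge m}\{r'_j-(j-m)\}$. Its increments lie in $[0,1]$, and $r''_0\ge0$ and $r''_N=r_N$. Let $j$ attain the maximum for $r''_a$. If $j<b$, then $r''_b-r''_a\ge(r'_b-r'_j)+(j-a)$. If $j\ge b$, then $r''_b-r''_a\ge b-a$. In both cases, (7) gives

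$$r''_b-r''_a\ge S_b-S_a-\ell_b-t.$$

Third, freeze the indices at which $\lfloor r''_m\rfloor$ increases, and then freeze the last $\lceil2t+1\rceil$ remaining indices. If too few remain, (5) is trivial. Otherwise, at most $r_N+2t+2$ indices are frozen, which gives the dimension in (5). Moreover,

$$S_b-S_a-f(a,b)\le\log L_b-t\qquad\text{whenever }a<b\text{ and }a+1\in\mathcal A.\tag{8}$$

Now draw the dynamic frozen bits at random. A *rival* at stage $b$ is an incorrect code prefix whose likelihood is at least that of the correct prefix. Decoding succeeds if every stage $b$ has fewer than $L_b$ rivals. By linearity and symmetry, we may compute the probability of this event assuming that $0$ is sent.

The strings of length $b$ that begin with $a$ zeros have total likelihood $2^{-S_a}$. Hence at most $2^{S_b-S_a}$ of them have likelihood at least $2^{-S_b}$. Given an output in $\mathcal G$, the expected number of rivals at stage $b$ is therefore at most

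$$\sum_{a<b:\ a+1\in\mathcal A}2^{S_b-S_a-f(a,b)}\le NL_b2^{-t}.$$

Markov's inequality and a union bound over $b$ bound the ensemble error probability by $\epsilon-\eta/2+N^22^{-t}=\epsilon$. Some code in the ensemble meets this bound. ∎

**Remark 1.** The lower bound on the list entropy used for design in [6] is $\mathbb ES_m-f(0,m)$. Condition (8) replaces this mean by the actual information, and replaces prefixes by arbitrary intervals. The proof of (4) applies to every pruning rule that uses the output only through the myopic likelihoods computed so far.

### B. A Design Rule

Let $q_\epsilon(a,b)$ be the least $x$ with $\Pr(\bar S_b-\bar S_a>x)\le\epsilon$. Define

$$\Pi(\ell,\epsilon)=\max_{k\ge0}\ \max_{0=a_0<\dots<a_{k+1}=N}\Big\{\sum_{j=0}^kq_\epsilon(a_j,a_{j+1})-k\ell\Big\}.$$

**Proposition 1.** $\Pi(\ell,\epsilon)\le B(\ell,\epsilon)\le\Pi(\ell,\epsilon/N^2)$.

*Proof.* Admissibility implies $q_\epsilon(a,b)\le g_b-g_a+\ell_b$. Summing along a partition gives the first inequality. For the second, set $\epsilon'=\epsilon/N^2$, $g_0=0$ and

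$$g_b=\max_{a<b}\{g_a+q_{\epsilon'}(a,b)-\ell_b\}.\tag{9}$$

Each inequality in (3) then fails with probability at most $\epsilon'$, and $g_N=\Pi(\ell,\epsilon')$. ∎

**Remark 2.** Given the quantiles, recursion (9) and the three steps above produce a frozen set in $O(N^2)$ operations. By (4), the resulting design is optimal among all codes for the transform, up to $O(\log(N/\epsilon))$ information bits, a factor $\mathrm{poly}(N/\epsilon)$ in list size and a factor $O(N^2)$ in error probability. The quantiles are statistics of genie-aided SC decoding, so estimating them requires no list.

## IV. Arıkan's Transform

In this section, $N=2^n$ and $\boldsymbol G$ is the transform of [1]. We use one consequence of its recursive structure. For each $d\le n$, the vector $(S_{iN2^{-d}})_{0\le i\le2^d}$ is a sum of $N2^{-d}$ independent copies of the information path of length $2^d$.

Consequently, for dyadic rationals $0\le v<w\le1$, the number

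$$\sigma(v,w)=\sqrt{\frac{\operatorname{Var}(S_{wN}-S_{vN})}{NV}}$$

is the same for all sufficiently large $N$. Taking suprema over dyadic partitions $0=w_0<\dots<w_{k+1}=1$, define

$$\Gamma(\lambda)=\sup_{k\ge0,\ w}\Big\{\sum_{j=0}^k\sigma(w_j,w_{j+1})-k\lambda\Big\},\qquad
\kappa(W)=\sup_{k\ge1,\ w}\frac{\sum_{j=0}^k\sigma(w_j,w_{j+1})-1}{k}.$$

Our moderate deviations regime is

$$\epsilon_N\to0,\qquad\ln(1/\epsilon_N)=o(N/\log^2N),\tag{10}$$

and we write $\Delta_N=\sqrt{2NV\ln(1/\epsilon_N)}$.

**Theorem 2.** *Consider Arıkan's transform on a BMS channel with $V>0$, with list sizes $L=L(N)$.*

*(a) For fixed $\epsilon\in(0,1)$, the quantity $\log M^*(L,\epsilon)$ has the expansion (1) if and only if $\log L/\sqrt N\to\infty$.*

*(b) If (10) holds and $\log L/\Delta_N\to\lambda\in(0,\infty)$, then*

$$\log M^*(L,\epsilon_N)=NC-\big(\Gamma(\lambda)+o(1)\big)\Delta_N .$$

*Moreover, $0<\kappa(W)<\infty$. We have $\Gamma(\lambda)=1$ for $\lambda\ge\kappa(W)$, and $1<\Gamma(\lambda)<\infty$ for $0<\lambda<\kappa(W)$.*

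The proof uses two lemmas.

**Lemma 1.** *Let $0\le d\le n$, $\delta\in(0,1)$ and $x=\ln(4/\delta)$. Let $m'$ denote $m$ rounded down to a multiple of $N2^{-d}$. With probability at least $1-\delta$,*

$$\max_m|\bar S_m-\bar S_{m'}|\le c\Big(\sqrt{2^{-d}N(x+d)}+n(x+n)\Big).$$

*Proof.* The increment over a dyadic interval of length $N2^{-j}$ is a sum of $N2^{-j}$ i.i.d. terms. By (2), Bernstein's inequality applies to it, and we use that inequality with $x+2j$. The total failure probability is at most $\sum_{j\ge1}2^{j+1}e^{-x-2j}\le\delta$. Every interval $(m',m]$ is a disjoint union of dyadic intervals, with at most one for each $j>d$. Summing their bounds proves the claim. ∎

**Lemma 2.** *For $N=2$, the covariance matrix of $(S_1,S_2-S_1)$ is nonsingular.*

*Proof.* The variables $z_i=2P(X_i|Y_i)-1$ are i.i.d. and nonconstant. They satisfy

$$2^{1-S_1}=1+z_1z_2,\qquad 2^{2-S_2}=(1+z_1)(1+z_2).$$

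Since $\operatorname{Var}S_2>0$, singularity would make $S_1$ an affine function of $S_2$. Then $1+z_1z_2$ would almost surely be a function of $z_1$ times a function of $z_2$. For independent copies $z_1',z_2'$, this would force

$$0=(1+z_1z_2)(1+z_1'z_2')-(1+z_1z_2')(1+z_1'z_2)=(z_1-z_1')(z_2-z_2')$$

almost surely, which is false. ∎

*Proof of Theorem 2(a).* We use Theorem 1 with $\eta=1/N$, so that $t=O(\log N)$. The bound $B(\ell,\epsilon)\ge q_\epsilon(0,N)$ and the central limit theorem show that (1) is always an upper bound.

Suppose that $\log L/\sqrt N\to\infty$, and fix $\delta<\epsilon/2$. Lemma 1 with $d=0$ gives $\omega=O(\sqrt N)$ such that $\max_{m<N}|\bar S_m|\le\omega$ with probability at least $1-\delta$. The sequence

$$g_0=0,\qquad g_m=-\omega\quad(0<m<N),\qquad g_N=q_{\epsilon-2\delta}(0,N)$$

is then $(2\omega,\epsilon-\delta)$-admissible. Apply (5) and let $\delta\to0$.

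Conversely, suppose that (1) holds and that $\log L+t\le\lambda\sqrt N$ along a subsequence, for a constant $\lambda$. Put $\gamma=\sqrt VQ^{-1}(\epsilon)$. By (4), there are $(\lambda\sqrt N,\epsilon+1/N)$-admissible sequences with $g_0=0$ and $g_N\le(\gamma+o(1))\sqrt N$.

If $g_{N/2}\le0$, then (3) requires $\bar S_{N/2}\le\lambda\sqrt N$. Otherwise, it requires $\bar S_N-\bar S_{N/2}\le g_N$. Let $(\xi_1,\xi_2)$ be the Gaussian limit of $(\bar S_{N/2},\bar S_N-\bar S_{N/2})/\sqrt N$. The probability of (3) is asymptotically at most

$$\max\big\{\Pr(\xi_1+\xi_2\le\gamma,\ \xi_1\le\lambda),\ \ \Pr(\xi_1+\xi_2\le\gamma,\ \xi_2\le\gamma)\big\}.$$

By Lemma 2, this is strictly less than $\Pr(\xi_1+\xi_2\le\gamma)=1-\epsilon$, a contradiction. ∎

*Proof of Theorem 2(b).* Use Theorem 1 with $\eta=\epsilon_N/2$, so that $t=o(\Delta_N)$. It suffices to show that $B(\ell,\epsilon)/\Delta_N\to\Gamma(\lambda)$ whenever $\ell\sim\lambda\Delta_N$ and $\epsilon$ is a constant multiple of $\epsilon_N$. For fixed dyadic $v<w$, the moderate deviations estimate gives

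$$q_\epsilon(vN,wN)=\big(\sigma(v,w)+o(1)\big)\Delta_N.\tag{11}$$

Proposition 1 therefore implies $\liminf B/\Delta_N\ge\Gamma(\lambda)$.

For the upper bound, fix $d$, and let $\omega$ be the bound of Lemma 1 with $\delta=\epsilon/2$. By (10), $\omega/\Delta_N$ converges to a number $\omega_d$, and $\omega_d\to0$ as $d\to\infty$. Take $d$ large enough that $2\omega_d<\lambda$.

Run recursion (9) only on the multiples of $N2^{-d}$, with $\ell-2\omega$ in place of $\ell$ and $\epsilon'=4^{-d}\epsilon/2$. Extend the result by $g_m=g_{m'}$, and add $\omega$ to $g_N$. Rounding an index changes $\bar S$ by at most $\omega$, and the index $N$ needs no rounding. The sequence is thus $(\ell,\epsilon)$-admissible for large $N$. By (11),

$$\limsup B/\Delta_N\le\Gamma_d(\lambda-2\omega_d)+\omega_d,$$

where $\Gamma_d\le\Gamma$ is the finite maximum over partitions with denominator $2^d$. Together with the lower bound, this shows that $\Gamma$ is finite on $(0,\infty)$. It is convex, and hence continuous there. Letting $d\to\infty$ proves the limit.

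The trivial partition gives $\Gamma\ge1$, and the definitions show that $\Gamma(\lambda)=1$ exactly when $\lambda\ge\kappa(W)$. They also give $\kappa(W)\le\Gamma(1)<\infty$. Finally, Lemma 2 makes the triangle inequality strict, so

$$\kappa(W)\ge\sigma(0,\tfrac12)+\sigma(\tfrac12,1)-1>0.\qquad∎$$

**Example 1.** On the BEC with erasure probability $1/2$, we have $\sigma(0,\frac12)^2=\sigma(\frac12,1)^2=3/8$. The increments of $S$ are increasing functions of the erasure pattern, so Harris's inequality makes their covariances nonnegative. Hence $\sum_{j=0}^k\sigma(w_j,w_{j+1})\le\sqrt{k+1}$, and

$$0.224<\sqrt{3/2}-1\le\kappa\le\sqrt2-1<0.415.$$

In regime (10), the required $\log L$ thus lies between 22% and 42% of the optimal back-off.

## V. Transforms with Straight Information Paths

Theorem 2 needs a large list because different parts of the information path fluctuate in different directions. We now construct transforms for which the entire centered path is nearly determined by its endpoint.

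### A. The Construction

We specify a transform by listing its inputs $U_1,\dots,U_N$ as linearly independent forms in $X_1^N$. Fix integers $n_1,\dots,n_{J+1}$, and put $N_0=1$ and $N_j=n_jN_{j-1}$. Let $N$ be a multiple of $N_*=N_{J+1}$. A *level-$j$ block* consists of $N_j$ consecutive coordinates, and is the union of $n_j$ blocks of level $j-1$.

Every block carries a *residual vector* of linear forms. At level $0$, it is the coordinate itself. At level $j\ge1$, concatenate the residual vectors of the $n_j$ sub-blocks and multiply by an invertible matrix $\boldsymbol T_j$. The first $h_j$ coordinates of the result are *released*, and the others form the new residual vector. At level $J+1$, all coordinates are released.

*Layer $(j,i)$* consists of the $i$-th released coordinates of all level-$j$ blocks. We list the layers in lexicographic order, and order each layer by block. This defines a transform. Up to a permutation of the inputs, it is block diagonal with blocks of size $N_*$.

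**Proposition 2.** *For every $\delta>0$, the parameters can be chosen, depending only on $W$ and $\delta$, so that*

$$\limsup_{N\to\infty}\frac1{\sqrt N}\Big\|\max_{0\le m\le N}|\bar S_m-\theta_m\bar S_N|\Big\|_2\le\delta .$$

*Here $0=\theta_0\le\dots\le\theta_N=1$ are deterministic, and for $m\ge1$ the value $\theta_m$ depends only on the level of $U_m$. The size $N_1$ may be taken arbitrarily large.*

The idea is to release slightly too few bits at each level, so that a block is resolved only when its noise is $\tau$ standard deviations below average. This happens with probability $p=Q(\tau)$. One level then removes a fraction $p$ of the existing fluctuation, while creating new variance of relative order only $p/\tau^2$. Over the roughly $1/p$ levels that matter, the new variance is $O(1/\tau^2)$.

*Proof.* Fix $\tau\ge2$, put $p=Q(\tau)$, and choose $J$ with $(1-p)^J\le\tau^{-2}$. We choose the levels in increasing order. The notation $o_j(1)$ means a quantity that tends to zero as $n_j\to\infty$ with the lower levels fixed, uniformly in $N$. Since $J$ is fixed, all such errors can be made as small as required.

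For a level-$j$ block, let $R_{j,i}$ be minus the logarithm of the posterior probability of its transmitted bits. The conditioning is on its channel outputs, all forms released by its lower-level blocks, and its own first $i$ released coordinates. Put

$$R_0=\imath,\qquad R_j=R_{j,h_j},\qquad\Sigma_j=R_{j,0},\qquad v_j=\operatorname{Var}(R_j)/N_j .$$

Then $\Sigma_j$ is a sum of $n_j$ independent copies of $R_{j-1}$, and has variance $N_jv_{j-1}$. These variables lie between zero and the total information of their block, so all their moments are finite. For $j\le J$, choose

$$h_j=\big\lfloor\mathbb E\Sigma_j-\tau\sqrt{N_jv_{j-1}}\big\rfloor .$$

Step 3 shows inductively that $v_{j-1}>0$. Hence $\mathbb ER_{j-1}>0$, and $h_j\ge1$ for large $n_j$. There are enough coordinates to release, because $\mathbb E\Sigma_j$ is their conditional entropy.

For a variable $Z$ attached to a level-$j$ block, let $[Z]$ be the centered sum of its $N/N_j$ independent copies, divided by $\sqrt N$. Thus $[R_0]=\bar S_N/\sqrt N$ and $[\Sigma_j]=[R_{j-1}]$. If $m$ is the last index of layer $(j,i)$, the chain rule gives

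$$(\bar S_N-\bar S_m)/\sqrt N=[R_{j,i}].\tag{12}$$

*Step 1: Choice of the matrices.* Put $e_{j,i}=R_{j,i}-(\Sigma_j-i)_+$. We claim that some $\boldsymbol T_j$ satisfies

$$\mathbb E\max_i e_{j,i}^4\le c\log^4(2N_j).\tag{13}$$

Draw $\boldsymbol T_j$ uniformly among invertible matrices. Given the outputs and the lower-level forms, the true concatenated residual vector has posterior probability $2^{-\Sigma_j}$. Let $\mu_i$ be the posterior mass of the vectors whose first $i$ transformed coordinates agree with the true ones. Then $R_{j,i}=\Sigma_j+\log\mu_i$.

These $i$ coordinates take $2^i$ values, so $\Pr(\mu_i<2^{-i-s})\le2^{-s}$ for $s\ge0$. Also, $\mu_i\ge2^{-\Sigma_j}$. In the other direction, each incorrect vector agrees with probability at most $2^{-i}$ over the choice of $\boldsymbol T_j$. By Markov's inequality,

$$\Pr\big(\mu_i>2^s(2^{-\Sigma_j}+2^{-i})\big)\le2^{-s}.$$

It follows that $\Pr(|e_{j,i}|>s+1)\le2^{1-s}$. A union bound over the at most $N_j$ values of $i$, followed by integration, proves (13) on average. Fix a matrix that satisfies it.

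*Step 2: Reduction to positive parts.* A centered sum of $n$ i.i.d. copies of $Z$ has fourth moment at most $cn^2\mathbb EZ^4$. Therefore (13) implies

$$\mathbb E\max_i[e_{j,i}]^4\le c\log^4(2N_j)/N_j .$$

Within one layer of level $j$, the $N/N_j$ increments of $S$ are i.i.d., and (2) bounds their fourth moments by $c$. By Doob's inequality, their largest absolute centered partial sum, divided by $\sqrt N$, has fourth moment at most $c/N_j^2$. The level has at most $N_j$ layers. Combining these bounds with (12), we obtain for every index $m$ in layer $(j,i)$

$$\frac{\bar S_N-\bar S_m}{\sqrt N}=[(\Sigma_j-i)_+]+\rho_m,\qquad
\Big\|\max_{m\text{ in level }j}|\rho_m|\Big\|_2=o_j(1).\tag{14}$$

*Step 3: The ends of the levels.* Let $Z$ be standard normal, and put

$$\beta=\operatorname{Var}(Z+\tau)_+,\qquad\nu=\beta-(1-p)^2 .$$

Since $\operatorname{Cov}((Z+\tau)_+,Z)=1-p$, we have $\nu\ge0$. Write $(Z+\tau)_+=Z+\tau+(-Z-\tau)_+$ and use $Q(\tau+u)\le pe^{-\tau u}$ for $u\ge0$. This gives

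$$\nu=\operatorname{Var}(Z-\tau)_+-p^2\le2\int_0^\infty uQ(\tau+u)\,du\le\frac{2p}{\tau^2},\qquad 0<\beta\le1-p.\tag{15}$$

Fix $0\le l<j\le J$. Within a level-$j$ block, let $\Sigma'$ be the sum of the copies of $R_l$. The pair $(\Sigma_j,\Sigma')$ is a sum of $n_j$ i.i.d. pairs. After centering and division by $\sqrt{N_j}$, it converges to a Gaussian pair and has bounded fourth moments. By (13), $R_j$ differs from $(\Sigma_j-h_j)_+$ by $o_j(1)\sqrt{N_j}$ in $L^2$. Gaussian regression now gives

$$v_j=\beta v_{j-1}+o_j(1),\qquad
\operatorname{Cov}([R_j],[R_l])=(1-p)\operatorname{Cov}([R_{j-1}],[R_l])+o_j(1).$$

The covariance matrix of $([R_0],\dots,[R_J])$ does not depend on $N$. By these recursions, it can be made arbitrarily close to that of the Gaussian chain

$$\xi_j=(1-p)\xi_{j-1}+\zeta_j,$$

where $\xi_0,\zeta_1,\dots,\zeta_J$ are independent and centered, $\operatorname{Var}\xi_0=V$ and $\operatorname{Var}\zeta_j=\nu\beta^{j-1}V$.

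By (15), $\sum_j\operatorname{Var}\zeta_j\le2V/\tau^2$. Summation by parts gives

$$|\xi_j-(1-p)^j\xi_0|=\Big|\sum_{l=1}^j(1-p)^{j-l}\zeta_l\Big|\le2\max_{l\le J}|\zeta_1+\dots+\zeta_l| .$$

By Doob's inequality, the right side has $L^2$ norm at most $4\sqrt{2V}/\tau$. As $N\to\infty$, the vector $([R_j])_{0\le j\le J}$ converges to a Gaussian vector and has bounded fourth moments. Moments of the Gaussian maximum are continuous in the covariance matrix. For sufficiently large successive choices of $n_j$, we thus have $v_j\le2V(1-p)^j$ for all $j\le J$, and

$$\limsup_{N\to\infty}\Big\|\max_{j\le J}\big|[R_j]-(1-p)^j[R_0]\big|\Big\|_2\le\frac{6\sqrt V}{\tau}.\tag{16}$$

*Step 4: The interiors of the levels.* For $j\le J$, use the identity

$$(\Sigma_j-i)_+=\Sigma_j-i+\int_{-\infty}^i\mathbf 1\{\Sigma_j<x\}\,dx .$$

Let $A_j=\max_{i\le h_j}\big|[(\Sigma_j-i)_+]-[R_{j-1}]\big|$. Minkowski's inequality gives

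$$\begin{aligned}
\|A_j\|_2&\le\frac1{\sqrt{N_j}}\int_{-\infty}^{h_j}\sqrt{\Pr(\Sigma_j<x)}\,dx\\
&=\sqrt{v_{j-1}}\int_\tau^\infty\sqrt{Q(y)}\,dy+o_j(1)\ \le\ \frac{2\sqrt{p\,v_{j-1}}}{\tau}+o_j(1).
\end{aligned}$$

The limit follows by dominated convergence, because the standardized $\Sigma_j$ has bounded fourth moments. Since $\sum_{j\le J}pv_{j-1}\le2V$, we can arrange that

$$\mathbb E\max_{j\le J}A_j^2\le\sum_{j\le J}\|A_j\|_2^2\le\frac{9V}{\tau^2}.\tag{17}$$

At the last level, use $(\Sigma_{J+1}-i)_+=\int_i^\infty\mathbf 1\{\Sigma_{J+1}>x\}\,dx$. For large $n_{J+1}$, the same argument gives

$$\Big\|\max_i\big|[(\Sigma_{J+1}-i)_+]\big|\Big\|_2
\le\sqrt{v_J}\int_{-\infty}^\infty\sqrt{Q(y)(1-Q(y))}\,dy+o_{J+1}(1)\le\frac{c\sqrt V}{\tau}.\tag{18}$$

*Step 5: Conclusion.* Set $\theta_m=1-(1-p)^{j-1}$ in level $j\le J$, and $\theta_m=1$ in the last level. Then

$$\frac{\bar S_m-\theta_m\bar S_N}{\sqrt N}=(1-\theta_m)[R_0]-\frac{\bar S_N-\bar S_m}{\sqrt N}.$$

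By (14) and (16)–(18), the largest absolute value of this expression has $L^2$ norm asymptotically at most $c\sqrt V/\tau$. Choosing $\tau$ large completes the proof. ∎

### B. Attaining the Normal Approximation

**Theorem 3.** *Let $W$ be a BMS channel with $V>0$, and fix $\epsilon\in(0,1)$. For each $N$, there are a transform and a linear code with dynamic frozen bits, of dimension*

$$K\ge NC-\sqrt{NV}\,Q^{-1}(\epsilon)-o(\sqrt N),$$

*whose error probability is at most $\epsilon$ under SCL decoding with*

$$\log L=o(\sqrt N).$$

*Given the channel likelihoods, the decoder uses $2^{o(\sqrt N)}$ arithmetic operations.*

*If instead $\epsilon=\epsilon_N$ satisfies (10), the same holds with $K\ge NC-(1+o(1))\Delta_N$, $\log L=o(\Delta_N)$ and $2^{o(\Delta_N)}$ operations.*

*Proof.* Fix $\delta>0$ and take the transform of Proposition 2. We may assume that $N_*$ divides $N$, since leaving fewer than $N_*$ coordinates unused costs only a constant. Put $D_m=\bar S_m-\theta_m\bar S_N$, so that $D_0=D_N=0$.

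Suppose that $\max_m|D_m|\le\omega$ and $\bar S_N\le\gamma$. Because $\theta$ is nondecreasing,

$$\bar S_b-\bar S_a\le(\theta_b-\theta_a)\gamma+2\omega\qquad(a<b),$$

and $2\omega$ can be replaced by $\omega$ when $b=N$. Hence (3) holds with $\ell=2\omega$, with $g_m=\theta_m\gamma$ for $m<N$, and with $g_N=\gamma+\omega$. We have shown that

$$\Pr\big(\max_m|D_m|>\omega\big)\le\epsilon_1\quad\Longrightarrow\quad B(2\omega,\ \epsilon_1+\epsilon_2)\le q_{\epsilon_2}(0,N)+\omega.\tag{19}$$

For fixed $\epsilon$, take $\delta<\min\{\epsilon/3,1-\epsilon\}$ and $\omega=\sqrt{\delta N}$. Proposition 2 and Markov's inequality allow $\epsilon_1=2\delta$ for large $N$. Use (19) with $\epsilon_2=\epsilon-3\delta$, and then Theorem 1 with $\eta=\delta$. We obtain error probability at most $\epsilon$ with

$$\log L\le2\sqrt{\delta N}+O(\log N),\qquad
K\ge NC-\sqrt{NV}\,Q^{-1}(\epsilon-3\delta)-\sqrt{\delta N}-o(\sqrt N).$$

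Now assume (10). The number of layers is fixed. At the end of each layer, $D_m$ is a centered sum of $N/N_*$ i.i.d. terms, and Proposition 2 bounds its variance by $\delta^2N$. Inside a layer, $D_m$ differs from its value at the end by a centered partial sum of i.i.d. terms. Their total variance is at most $cN/N_1$, which we may take to be at most $\delta^2N$.

Apply the moderate deviations estimate at level $\epsilon_N^2$ to each of these finitely many sums. This allows $\omega=3\delta\Delta_N/\sqrt V$ and $\epsilon_1=\epsilon_N/4$ for large $N$. Taking $\epsilon_2=\epsilon_N/4$ and $\eta=\epsilon_N/2$ gives

$$\log L\le\big(6\delta/\sqrt V+o(1)\big)\Delta_N,\qquad K\ge NC-\big(1+3\delta/\sqrt V+o(1)\big)\Delta_N .$$

In both regimes, let $\delta$ decrease to zero sufficiently slowly with $N$ that the remainder terms stay negligible and $N_*\le\log N$. This proves the bounds on $K$ and $L$.

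Finally, the conditional probability of an input given its predecessors involves only the block of size $N_*$ that contains it. It can be computed by summing over $2^{N_*}\le N$ vectors. SCL decoding therefore takes $L\cdot\mathrm{poly}(N)$ operations. ∎

**Remark 3.** On the BEC, the compatible paths form an affine space, which inactivation decoding stores by a basis [6]. The proof of (5) bounds the number of these paths. Thus Theorem 3 gives codes that attain (1) on the BEC while holding only $o(\sqrt N)$ unresolved variables at every stage, with probability at least $1-\epsilon$.

## VI. Conclusion

For BMS channels with positive dispersion, the list size that optimized codes need is governed by the fluctuations of the information path. With Arıkan's transform, attaining the normal approximation requires $\log L/\sqrt N\to\infty$. In the moderate deviations regime (10), the exact threshold is $\kappa(W)$ times the optimal back-off. Other transforms attain both limits with a list whose logarithm is a vanishing fraction of that scale.

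The new transforms depend on the channel, contain randomly selected matrices, and are far too large for practical use. We have not quantified the $o(\sqrt N)$ terms. It remains open whether the normal approximation can be attained on the binary symmetric channel in polynomial time, or even in time $2^{N^{\alpha}}$ for some $\alpha<1/2$.
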